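# Accelerated Minimisation of Proximal Quasar-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farzin, Pun, Braun and Shames introduced proximal quasar-convexity for constrained problems. It imposes the quasar-convexity inequality on the projected gradient mapping in place of the gradient. We ask whether this condition permits acceleration. Existing results do not decide the question, because we show that such an objective can rise by an arbitrarily large factor on the segment leading to its minimiser. We prove that the answer is yes. On any compact convex set of diameter $D$, and for any step parameter $a\le 1/L$ of the gradient mapping, a randomised method reaches expected error $\epsilon$ with $\tilde{\mathcal O}(\gamma^{-1}\sqrt{LD^2/\epsilon})$ gradients, or $n+1$ times as many function values. Under the strong version of the condition, with modulus $\beta$, the gradient count is $\tilde{\mathcal O}(\gamma^{-1}\sqrt{L/\beta})$. Neither bound depends on $a$. The endpoint $a=0$ is ordinary quasar-convexity on the constraint set.

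## 1 Introduction

Consider the problem

$$\min_{x\in\mathcal X} f(x),\tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is compact and convex with diameter $D>0$, and $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient but need not be convex.

Quasar-convexity, which Hardt et al. (2018) identified in linear system identification, makes such problems tractable. Without constraints, Hinder et al. (2020) minimise a $\gamma$-quasar-convex function with $\tilde{\mathcal O}(\gamma^{-1}\epsilon^{-1/2})$ first-order queries, and prove a nearly matching lower bound for deterministic methods. Wang and Wibisono (2023) replace their line search by the random waiting times of Even et al. (2021). Gbaguidi and Hermant (2026) extend this approach to unconstrained zeroth-order (ZO) optimisation.

There are two ways to bring in constraints. The first keeps the gradient in the defining inequality and requires that inequality only on $\mathcal X$. For this class, Martínez-Rubio (2025) obtains the accelerated rate by showing that the Moreau envelope is again quasar-convex. The composite result of Hermant et al. (2024) also places its assumption on the gradient of the smooth part.

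The second way, due to Farzin et al. (2025), replaces the gradient by the projected gradient mapping. They call the resulting condition *proximal quasar-convexity*. Their Gaussian-smoothing method takes $\mathcal O(n\epsilon^{-1})$ iterations with batches of size $\mathcal O(\epsilon^{-2})$. With exact gradients, their argument gives $\mathcal O(\epsilon^{-1})$ iterations. To our knowledge, no faster rate is known for this class.

It is not evident that one exists. Some benign classes, such as Polyak–Łojasiewicz functions, admit no acceleration (Yue et al., 2023). The accelerated methods above use one vector for two purposes: it points away from the minimiser, and it is the derivative of the function being decreased. The gradient mapping has only the first property. It differs from the gradient by a Lagrange multiplier, which can be much larger than the mapping itself.

**Contributions.**

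*(i) Acceleration.* We solve every proximal quasar-convex problem with step parameter $a\le1/L$ using $\tilde{\mathcal O}(\gamma^{-1}\sqrt{LD^2/\epsilon})$ gradients and projections. In the strong case the count is $\tilde{\mathcal O}(\gamma^{-1}\sqrt{L/\beta})$. The rate of Martínez-Rubio (2025) appears, in expectation, as the case $a=0$.

*(ii) ZO complexity.* The method tolerates finite-difference errors. This lowers the dependence of the number of function values on $\epsilon$ from $\epsilon^{-3}$ to $\epsilon^{-1/2}$, up to logarithms. In the strong case it falls from $\epsilon^{-2}$ to a power of $\log(1/\epsilon)$.

*(iii) Separation.* For $a>0$, neither of the two constrained notions implies the other.

**Outline:** Section 2 gives the setting and the algorithm. Section 3 states the guarantees, Section 4 contains examples, and Section 5 concludes. The remaining proofs are in the appendices.

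**Notation:** Norms are Euclidean, $\mathrm{Proj}$ is the projection onto $\mathcal X$, and $t_+=\max\{t,0\}$. The normal cone at $p\in\mathcal X$ is $\mathcal N(p)=\{\nu:\langle\nu,x-p\rangle\le0\ \forall x\in\mathcal X\}$, so $p=\mathrm{Proj}(u)$ exactly when $u-p\in\mathcal N(p)$. We fix a minimiser $x^*$ of (1) and put $f^*=f(x^*)$. The symbol $\tilde{\mathcal O}$ hides powers of $\log(LD^2/(\gamma\epsilon))$.

## 2 Problems of Interest and Framework

For $a>0$ the gradient mapping is

$$P_{\mathcal X}(x,a)=\tfrac1a\big[x-\mathrm{Proj}(x-a\nabla f(x))\big].$$

We also set $P_{\mathcal X}(x,0)=\nabla f(x)$.

**Definition 1.** Let $\gamma\in(0,1]$ and $a,\beta\ge0$. Problem (1) is *proximal quasar-convex with parameters $(a,\gamma,\beta)$* if

$$\langle P_{\mathcal X}(x,a),x-x^*\rangle\ge\gamma\Big(f(x)-f^*+\frac\beta2\|x-x^*\|^2\Big)\qquad\forall x\in\mathcal X.\tag{2}$$

For $a>0$ this is the constrained case of Definition 2 of Farzin et al. (2025), required at a single value of $a$. Their strong version is the case $\beta>0$. For $a=0$ it is ordinary quasar-convexity on $\mathcal X$.

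**Assumption 1.** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$, and (2) holds with known parameters $a\in[0,1/L]$, $\gamma\in(0,1]$ and $\beta\in[0,L]$.

The theorems of Farzin et al. use $a\le\gamma/(2(n+4)L)$, which lies in this range. A larger $\beta$ can always be lowered to $L$.

**Lemma 1.** *Under Assumption 1 with $a>0$, every $x\in\mathcal X$ satisfies $\langle\nabla f(x^*),x-x^*\rangle=0$. Hence $f(x)-f^*\le LD^2/2$.*

The algorithm works with an envelope of $f$. Put

$$\bar a=\max\{a,1/(2L)\},\qquad\lambda=a/\bar a\in[0,1].$$

For $y\in\mathbb R^n$, let $p(y)$ be the solution of

$$p=\mathrm{Proj}\big(y-\bar a\nabla f((1-\lambda)p+\lambda y)\big).\tag{3}$$

It exists and is unique, because the right-hand side is a contraction in $p$ with factor $\bar aL(1-\lambda)\le1/2$. Define

$$\pi(y)=(1-\lambda)p(y)+\lambda y,\qquad G(y)=\tfrac12(y-p(y)),$$

$$\varphi(y)=\tfrac{\bar a}2\big(f(\pi(y))-f^*\big)+(1-\lambda)\|G(y)\|^2.$$

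Lemma 2 below shows that

$$\nabla\varphi(y)=\tfrac{\lambda\bar a}2\nabla f(\pi(y))+(1-\lambda)G(y).\tag{4}$$

We call $\nu(y)=G(y)-\nabla\varphi(y)$ the *multiplier* at $y$. The algorithm never needs $f^*$.

There are two tuning parameters, $\ell\ge100$ and $\kappa\in(0,1]$. They determine

$$b=\frac1\ell,\quad T=\sqrt{\frac{b\kappa}{1000}},\quad\tau=bT,\quad\alpha=\gamma\tau,\quad R=(1+\tau)T-\tau,\quad q=e^{-\ell}.$$

Thus $b,T\le0.01$, $\ \alpha\le\tau\le0.01b$, and $0<R\le T$.

> **Algorithm 1.** Input: $y_0\in\mathcal X$, $\ell$, $\kappa$, $N$. Set $v_0=y_0$.
>
> For $k=0,\dots,N-1$:
>
> 1. Draw $s\in[0,T]$, independently of the past, with density proportional to $e^{-s/\tau}$.
> 2. $x=v_k+e^{-s}\big(y_k-(1+b)G(y_k)-v_k\big)$.
> 3. $y_{k+1}=\arg\max_{u\in\mathcal X}\big\{\varphi(u)+e^{-\gamma s}\langle\nu(y_k),u\rangle-\frac12\|u-x\|^2\big\}$.
> 4. $m=G(y_{k+1})-(y_{k+1}-x)$.
> 5. $v_{k+1}=\mathrm{Proj}\big((1-\alpha)v_k+\alpha y_{k+1}-\kappa^{-1}(\tau G(y_{k+1})+Rm)\big)$.
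>
> Put $\tilde x=\pi(p(y_N))$ and return $\hat x=\mathrm{Proj}(\tilde x-\nabla f(\tilde x)/L)$.

The random time in step 1 is a truncated form of the one in Even et al. (2021). Step 3 is a constrained sup-convolution (Lasry and Lions, 1986), tilted by the discounted previous multiplier. Because it *maximises*, the vector $m$ equals the change in the multiplier plus an outward normal, and that normal has a favourable sign in the analysis. Step 5 feeds $m$ back into the momentum variable.

**Implementation.** Put $\delta=q\kappa D/15$ and $J=\lceil\log_2(D/\delta)\rceil$.

- Each gradient of $f$ may be replaced by an estimate with error at most $\delta/\bar a$.
- To evaluate $p(y)$, apply $J$ fixed-point iterations to (3), starting from $y$. Then compute $\pi$, $G$, $\nabla\varphi$ and $\nu$ from their formulas.
- For step 3, apply $J$ iterations of $u\mapsto\mathrm{Proj}(x+e^{-\gamma s}\nu(y_k)+\nabla\varphi(u))$, starting from $y_k$. By Lemma 2 the objective in step 3 is strongly concave, and this map is a $1/2$-contraction whose fixed point is the maximiser.

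The implemented method uses $\mathcal O(NJ^2)$ projections and gradient estimates. All gradients are taken at points of $\mathcal X$.

## 3 Convergence Properties of Algorithm 1

The lemmas are proved in Appendix A, and the theorem and corollaries in Appendix B.

### 3.1 The Envelope and the Potential

The first step is to remove the dependence on $a$.

**Lemma 2.** *Under Assumption 1, with $\omega=\beta/(8L)$:*

1. *Formula (4) holds, and $\nabla\varphi$ is $1/2$-Lipschitz.*
2. *$\nu(y)\in\mathcal N(p(y))$ and $p(y)=\mathrm{Proj}(y-2\nabla\varphi(y))$. The maps $p,\pi,G,\nu$ are Lipschitz with constants $2,2,\frac32,1$.*
3. *$\varphi(x^*)=0$, and every $y\in\mathcal X$ satisfies $0\le\frac{\bar a}2(f(\pi(y))-f^*)\le\varphi(y)\le D^2/4$ and*

$$\langle G(y),y-x^*\rangle\ge\gamma\Big(\varphi(y)+\frac\omega2\|y-x^*\|^2\Big).\tag{5}$$

When $a=0$, the function $\varphi$ is a rescaled Moreau envelope and $\nu\equiv0$. In that case (5) with $\beta=0$ follows from Proposition 2 of Martínez-Rubio (2025). When $a>0$ the multiplier remains, and $G$ need not be the gradient of $\varphi$.

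The potential involves a third point $z$, which the algorithm does not compute. For $y,v,z\in\mathcal X$ define

$$\zeta=(1-R)z+Rx^*,\qquad w=y-G(y)-(1-T)z-Tv,$$

$$U=\varphi(y)+\langle\nu(y),y-\zeta\rangle-\tfrac12\|G(y)\|^2,\qquad V=\tfrac\kappa2\|v-x^*\|^2,\qquad S=\|w\|^2+\|G(y)\|^2,$$

$$\Phi(y,v,z)=(1+\alpha)U+\tfrac12\|w\|^2+V-0.1\,bS.$$

Here $U$ is the forward–backward envelope of $\varphi$ (Patrinos and Bemporad, 2013), plus $\frac12\|G\|^2$, plus the complementarity term $\langle\nu,p-\zeta\rangle\ge0$. Through $\zeta$, this last term records how far the unknown minimiser lies from the currently active constraints.

**Lemma 3.** *Under Assumption 1, all $y,v,z\in\mathcal X$ satisfy*

$$\varphi(p(y))+\tfrac12\|G(y)\|^2\le U\le D^2,\qquad\Phi(y,v,z)\ge\varphi(p(y)),\qquad\Phi(y,y,y)\le2D^2.$$

*Moving each of $y$ and $v$ by at most $\eta$ within $\mathcal X$ increases $\Phi$ by at most $6D\eta$.*

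**Lemma 4.** *Let Assumption 1 hold and let $y,v,z\in\mathcal X$. Let $(y^+,v^+)$ be the result of one exact iteration from $(y,v)$. Put*

$$\theta=(1-e^{-s})/T\in[0,1],\qquad z^+=z+\theta(p(y)-z)\in\mathcal X.$$

*Then*

$$E_s[\Phi(y^+,v^+,z^+)]\le\Big(1-\frac\alpha2\Big)\Phi(y,v,z)+\frac\alpha2(\kappa-\omega)_+D^2+2qD^2.$$

### 3.2 Complexity Bounds

**Theorem 1.** *Under Assumption 1, the implemented version of Algorithm 1 returns $\hat x\in\mathcal X$ with*

$$E[f(\hat x)]-f^*\le4LD^2\left(2e^{-\alpha N/2}+\Big(\kappa-\frac\beta{8L}\Big)_++\frac{17e^{-\ell}}\alpha\right).\tag{6}$$

The first term comes from the starting point and decays at a rate proportional to $\gamma\sqrt\kappa$. The second is an error floor of at most $\kappa$. The square root between the two is the acceleration. The third term collects the truncation of $s$ and all computational errors.

**Corollary 1.** *Under Assumption 1, let $0<\epsilon\le LD^2$ and $\epsilon_0=\epsilon/(16LD^2)$. Choose*

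$$\kappa=\epsilon_0+\frac\beta{8L},\qquad\ell=100+2\log\frac1{\gamma\epsilon_0},\qquad N=\Big\lceil\frac2\alpha\log\frac2{\epsilon_0}\Big\rceil.$$

*Then $E[f(\hat x)]-f^*\le\epsilon$. The number of gradient estimates and projections is*

$$\mathcal O\left(\frac{\ell^{9/2}}\gamma\min\Big\{\sqrt{LD^2/\epsilon},\ \sqrt{L/\beta}\Big\}\right),\tag{7}$$

*with an absolute implied constant and the convention $L/0=\infty$.*

**Corollary 2.** *The same accuracy is attained from exact function values alone, using $n+1$ times the number of queries in (7).*

**Remark 1.** For $\beta=0$, Corollary 4 of Farzin et al. (2025) uses $\mathcal O(nLD^4\sigma^2\gamma^{-4}\epsilon^{-3})$ function values, where $\sigma^2$ bounds the variance of their oracle. Corollary 2 uses $\tilde{\mathcal O}(n\gamma^{-1}\sqrt{LD^2/\epsilon})$ and needs no variance assumption. Both methods may evaluate $f$ outside $\mathcal X$.

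**Remark 2.** For $a\le1/(2L)$, Section 4.3 shows that the class contains the unconstrained quasar-convex problems. In large dimension, deterministic first-order methods need $\Omega(\gamma^{-1}\sqrt{LD^2/\epsilon})$ queries for those (Hinder et al., 2020). Bound (7) meets this up to logarithms. Algorithm 1 is randomised, and we do not prove a lower bound for randomised methods.

## 4 Illustrative Examples

### 4.1 A Proximal Quasar-Convex Problem with a Ridge

Fix $r\in(0,1/4)$. On $\mathbb R^2$, write $t=\sqrt{r/2}\,x_1$ and let

$$f(x)=\tfrac12r^2t^2+\tfrac12(t+x_2-1)^2-\tfrac12(t-1)_+^2,\qquad\mathcal X=\{0\le t\le2,\ 0\le x_2\le1\}.$$

The function is $C^1$ and piecewise quadratic. For $t<1$ its Hessian is positive semidefinite with trace at most $1+r$. For $t>1$ the first diagonal entry drops by $r/2$. So we may take $L=1+r$. The unique minimiser on $\mathcal X$ is $(t,x_2)=(0,1)$, and $f^*=0$.

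We claim that (2) holds with $a=1/L$, $\gamma=1$ and $\beta=0$. A gradient step changes $t$ by $-\frac{ar}2\partial_tf$. On $\mathcal X$ we have $-1\le\partial_tf\le2t$, and $\partial_tf\ge0$ when $t\ge1$. The new value of $t$ therefore stays in $[0,2]$.

If $t\le1$, the new second coordinate is $(1-a)x_2+a(1-t)\in[0,1]$, so $P_{\mathcal X}=\nabla f$. Here $f$ is a quadratic form in $x-x^*$, and the left side of (2) equals $2f(x)$.

If $t\ge1$, then $f=\frac12r^2t^2+\frac12x_2^2+(t-1)x_2$, and the second entry of $P_{\mathcal X}$ is at most $(1+r)x_2$. Hence

$$\begin{aligned}\langle P_{\mathcal X}(x,a),x-x^*\rangle-f(x)&\ge r^2t^2+tx_2-(1+r)x_2(1-x_2)-f(x)\\&\ge\tfrac12r^2t^2+\tfrac12x_2^2-rx_2\ \ge\ 0.\end{aligned}$$

This proves the claim.

At $(t,x_2)=(2,0)$ the objective equals $2r^2$. Halfway from there to $x^*$ it exceeds $1/8$, and the ratio of the two values is unbounded as $r\to0$. A function that is quasar-convex on $\mathcal X$ cannot increase along a segment towards $x^*$. So $f$ is not quasar-convex on $\mathcal X$ for any $\gamma$.

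### 4.2 A Convex Problem That Is Not Proximal Quasar-Convex

A linear function that is not constant on $\mathcal X$ satisfies (2) with $a=0$, $\gamma=1$ and $\beta=0$. By Lemma 1 it violates (2) for every $a>0$. Theorem 1 covers both this example and the previous one.

### 4.3 Unconstrained Problems

Let $f$ be $\gamma$-quasar-convex on $\mathbb R^n$ with $\|x^*\|\le r$. Let $\mathcal X$ be the ball of radius $3r$ about the origin, and let $0<a\le1/(2L)$.

For $x\in\mathcal X$ put $x'=\mathrm{Proj}(x-a\nabla f(x))$. Then $P_{\mathcal X}(x,a)=\nabla f(x)+cx'$ with $c\ge0$, and $c>0$ only if $\|x'\|=3r$. Also $\|x-x'\|\le aL\|x-x^*\|\le2r$. When $c>0$, it follows that

$$\langle x',x-x^*\rangle\ge3r(3r-2r-r)=0.$$

So (2) holds with the same $\gamma$ and with $\beta=0$.

## 5 Conclusions and Future Research Directions

Proximal quasar-convex objectives need not decrease along segments towards the minimiser. They can nevertheless be minimised over any compact convex set at the accelerated rate known for unconstrained quasar-convex functions, up to logarithms.

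Two parts of the definition of Farzin et al. are not covered here. One is a step parameter $a>1/L$. The other is a general convex regulariser in place of the constraint, since our proof discounts the multiplier and so uses the fact that normals form a cone. We have not optimised the constants or the logarithmic factors.

## Appendix A: Proofs of Auxiliary Results

### Proof of Lemma 1

The map $P_{\mathcal X}(\cdot,a)$ is Lipschitz and vanishes at $x^*$. So (2) gives $0\le f(x)-f^*\le C\|x-x^*\|^2$ on $\mathcal X$ for some $C$. Apply this at $x^*+t(x-x^*)$, divide by $t$, and let $t\downarrow0$. This gives the first claim. The second then follows from the Lipschitz gradient. ∎

### Proof of Lemma 2

*Part 1.* If $\lambda=1$, then $\varphi=\frac a2(f-f^*)$ and the claim follows from $aL\le1$. Otherwise $\bar a=1/(2L)$. Let

$$\Theta(u,y)=f((1-\lambda)u+\lambda y)+L(1-\lambda)\|u-y\|^2,\qquad M(y)=\min_{u\in\mathcal X}\Theta(u,y).$$

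The function $\Theta$ is strongly convex in $u$, and (3) is its optimality condition. Hence $\varphi=\frac{\bar a}2(M-f^*)$.

For fixed $u$, the map $\nabla_y\Theta(u,\cdot)$ has Lipschitz constant at most $\lambda^2L+2(1-\lambda)L\le2L$. So $M-L\|\cdot\|^2$ is a minimum of concave functions, and is concave.

With $u'=y+(1-\lambda)(u-y)$ we also have

$$\Theta(u,y)+L\|y\|^2=\Big[f(u')+\tfrac L2\|u'\|^2\Big]+L\Big[(1-\lambda)\|u-y\|^2+\|y\|^2-\tfrac12\|u'\|^2\Big].$$

The first bracket is convex in $(u,y)$, and the second is a nonnegative quadratic form. Partial minimisation shows that $M+L\|\cdot\|^2$ is convex.

These two properties imply that $M$ is differentiable with a $2L$-Lipschitz gradient, so $\nabla\varphi$ is $1/2$-Lipschitz. The function $\Theta(p(y),\cdot)$ lies above $M$ and touches it at $y$. Their gradients therefore agree at $y$, which is (4).

*Part 2.* By (3), the vector $\xi=y-\bar a\nabla f(\pi)-p$ lies in $\mathcal N(p)$. By (4), $\nu=\lambda\xi/2\in\mathcal N(p)$. Since $y-2\nabla\varphi(y)=p+2\nu$, its projection is $p$. The Lipschitz constants follow because $y\mapsto y-2\nabla\varphi(y)$ is $2$-Lipschitz, while $\mathrm{Proj}$ and $\mathrm{Id}-\mathrm{Proj}$ are nonexpansive.

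*Part 3.* For $y\in\mathcal X$ we have $\pi\in\mathcal X$, which gives the lower bounds on $\varphi$. Optimality of $x^*$ gives $p(x^*)=x^*$, so $\varphi(x^*)=0$.

If $a>0$, then $\pi-a\nabla f(\pi)=p+\lambda\xi$, and so $P_{\mathcal X}(\pi,a)=(\pi-p)/a=2G/\bar a$. If $a=0$, then $\pi=p$ and $2G/\bar a=\nabla f(\pi)+\xi/\bar a$, with $\langle\xi,\pi-x^*\rangle\ge0$. In both cases (2) yields

$$\langle G,\pi-x^*\rangle\ge\gamma\Big(\tfrac{\bar a}2(f(\pi)-f^*)+\tfrac{\bar a\beta}4\|\pi-x^*\|^2\Big).$$

Since $y-\pi=2(1-\lambda)G$,

$$\langle G,y-\pi\rangle=2(1-\lambda)\|G\|^2\ge\gamma\Big((1-\lambda)\|G\|^2+\tfrac14\|y-\pi\|^2\Big).$$

Add the two inequalities. Then use $\omega\le\bar a\beta/4\le1/4$ and $\|\pi-x^*\|^2+\|y-\pi\|^2\ge\frac12\|y-x^*\|^2$ to obtain (5).

Thus $\varphi$ itself satisfies Assumption 1, with Lipschitz constant $1/2$ and step parameter $2$. Lemma 1 gives $\varphi\le D^2/4$ on $\mathcal X$. ∎

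### Proof of Lemma 3

Write $p,G,\nu$ for the values at $y$. Smoothness and $p-y=-2G$ give

$$\varphi(p)\le\varphi(y)+\langle G-\nu,p-y\rangle+\tfrac14\|p-y\|^2=\varphi(y)+\langle\nu,y-p\rangle-\|G\|^2.$$

As $\zeta\in\mathcal X$, we have $\langle\nu,p-\zeta\rangle\ge0$. Hence $U\ge\varphi(p)+\frac12\|G\|^2$, and $\Phi\ge\varphi(p)+(0.5-0.1b)S\ge\varphi(p)$.

For the upper bound,

$$U=\big[\varphi(y)+\langle\nabla\varphi(y),\zeta-y\rangle\big]+\big[\langle G,y-\zeta\rangle-\tfrac12\|G\|^2\big]\le\varphi(\zeta)+\tfrac14D^2+\tfrac12D^2\le D^2.$$

We have $\|G\|\le D/2$. Also $\|w\|\le D$, because $w$ is a difference of two points of $\mathcal X$. If $v=z=y$, then $w=-G$, so $\Phi\le(1+\alpha+\frac18+\frac12)D^2\le2D^2$.

Now move $y$ to $\tilde y$ and $v$ to $\tilde v$. The increase in $U$ is at most

$$\langle G,\tilde y-y\rangle+\tfrac14\|\tilde y-y\|^2+D\|\nu(\tilde y)-\nu\|+\|G\|\,\|G(\tilde y)-G\|\le2.5D\eta.$$

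The vector $w$ moves by at most $2\eta$. So $\frac12\|w\|^2$, $V$ and $S$ change by at most $2D\eta$, $D\eta$ and $6D\eta$ respectively. With the weights in $\Phi$, the total is below $6D\eta$. ∎

### Proof of Lemma 4

The symbols $p,G,\nu,w,U,V,S$ refer to $(y,v,z)$, and a superscript $+$ refers to $(y^+,v^+,z^+)$. Put

$$\nu_s=e^{-\gamma s}\nu,\qquad g=y^+-x,\qquad m=G^+-g,\qquad c=\tau G^++Rm.$$

**Step 1: the random time.** We have $e^{-T/\tau}=q$. For any $C^1$ function $H$ on $[0,T]$, integration by parts gives

$$E[H(s)-\tau H'(s)]=H(0)+\frac q{1-q}\big(H(0)-H(T)\big).\tag{8}$$

Taking $H(s)=s$ and $H(s)=s^2$ yields $Es=\tau-Tq/(1-q)$ and $Es^2\le2\tau^2$. Since $s-s^2/2\le T\theta\le s$ and $q/(1-q)\le b/1000$,

$$0.99b\le E\theta\le b,\qquad E\theta^2\le2b^2\le0.02b.\tag{9}$$

**Step 2: the auxiliary point.** Let $d=x-(1-T)z^+-Tv$ and $x^\circ=y-(1+b)G$. The point $x^\circ$ lies between $y$ and $p$, so $x^\circ$ and $x$ belong to $\mathcal X$. We have

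$$x=x^\circ+\theta T(v-x^\circ),\qquad x^\circ-(1-T)z-Tv=w-bG,\qquad p-x^\circ=-(1-b)G,$$

$$(1-T)(p-z)=(1-T)(p-x^\circ)+(w-bG)+T(v-x^\circ).$$

Substituting these into the definition of $d$ gives

$$d=(1-\theta)w+(\rho\theta-b)G,\qquad\rho=1-T(1-b)\in[0.99,1].$$

By (9),

$$E(1-\theta)^2\le1-1.96b,\qquad\big|E[(1-\theta)(\rho\theta-b)]\big|\le0.04b,\qquad E(\rho\theta-b)^2\le0.03b.$$

Therefore

$$E\|d\|^2\le(1-1.92b)\|w\|^2+0.07b\|G\|^2\le S.\tag{10}$$

The identities $1-R=(1+\tau)(1-T)$ and $(1+\tau)T=\tau+R$ also give

$$x-\zeta^+=(1+\tau)d+\tau(v-x)+R(v-x^*).\tag{11}$$

**Step 3: the energy along the path.** Regard $x$ and $\zeta^+$ as functions of $s$, and define

$$H(s)=\max_{u\in\mathcal X}\Big\{\varphi(u)+\langle\nu_s,u-\zeta^+\rangle-\tfrac12\|u-x\|^2\Big\}.$$

The unique maximiser is $y^+$. By Danskin's theorem, $H$ is $C^1$, and $H'$ is the partial derivative in $s$ of the objective at $u=y^+$. The derivative of $x$ is $v-x$. The derivative of $\zeta^+$ is a positive multiple of $p-z$, and $\langle\nu_s,p-z\rangle\ge0$. Hence

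$$\tau H'(s)\le\tau\langle g,v-x\rangle-\alpha\langle\nu_s,y^+-\zeta^+\rangle.\tag{12}$$

At $s=0$, write $u=y+h$. Smoothness and $\nabla\varphi(y)+\nu=G$ give

$$H(0)\le U-\Big(b+\frac{b^2}2\Big)\|G\|^2+\max_h\Big\{-b\langle G,h\rangle-\tfrac14\|h\|^2\Big\}\le U-0.995b\|G\|^2.$$

In particular $H(0)\le D^2$. Taking $u=\zeta^+$ shows that $H(T)\ge-D^2/2$. By (8),

$$E[H-\tau H']\le U-0.995b\|G\|^2+2qD^2.\tag{13}$$

**Step 4: changing the multiplier.** Optimality of $y^+$ means that $\xi=\nabla\varphi(y^+)+\nu_s-g$ lies in $\mathcal N(y^+)$. Thus $\nu^+-\nu_s=m-\xi$ and $\langle\xi,y^+-\zeta^+\rangle\ge0$. It follows that

$$\begin{aligned}U^+-H&=\langle m-\xi,y^+-\zeta^+\rangle+\tfrac12\|g\|^2-\tfrac12\|g+m\|^2\\&\le\langle m,x-\zeta^+\rangle-\tfrac12\|m\|^2.\end{aligned}\tag{14}$$

In particular,

$$\varphi(y^+)+\langle\nu_s,y^+-\zeta^+\rangle\ge H\ge U^+-\tfrac12\|x-\zeta^+\|^2.\tag{15}$$

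Add (12) and (14), and substitute (11). The terms that contain $v$ combine as

$$\tau\langle g+m,v-x\rangle+R\langle m,v-x^*\rangle=\langle c,v-x^*\rangle-\tau\langle G^+,y^+-x^*\rangle+\tau\langle G^+,g\rangle.$$

Apply (5) at $y^+$, and then (15). The result is

$$\begin{aligned}(1+\alpha)U^+\le{}&H-\tau H'+\langle c,v-x^*\rangle+(1+\tau)\langle m,d\rangle-\tfrac12\|m\|^2\\&+\tau\langle G^+,g\rangle+\tfrac\alpha2\|x-\zeta^+\|^2-\tfrac{\alpha\omega}2\|y^+-x^*\|^2.\end{aligned}\tag{16}$$

**Step 5: the other parts of the potential.** Put $Y=\frac\kappa2\|v-y^+\|^2$. Use nonexpansiveness of the projection, expand the square, and bound $\alpha\langle c,v-y^+\rangle\le\|c\|^2/(2\kappa)+\alpha^2Y$. This gives

$$V^+\le(1-\alpha)V+\tfrac{\alpha\kappa}2\|y^+-x^*\|^2-\alpha(1-2\alpha)Y-\langle c,v-x^*\rangle+\frac{\|c\|^2}\kappa.\tag{17}$$

With $\Delta=T(v^+-v)$ we have $w^+=d-m-\Delta$. Therefore

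$$\begin{aligned}\langle m,d\rangle-\tfrac12\|m\|^2&=\tfrac12\|d\|^2-\tfrac12\|w^++\Delta\|^2\\&\le\tfrac12\|d\|^2-\tfrac12\|w^+\|^2+\|w^+\|\|\Delta\|.\end{aligned}\tag{18}$$

Combine (16)–(18). The terms $\langle c,v-x^*\rangle$ cancel, leaving

$$\begin{aligned}(1+\alpha)U^++\tfrac12\|w^+\|^2+V^+\le{}&H-\tau H'+\tfrac12\|d\|^2+(1-\alpha)V\\&+\tfrac\alpha2(\kappa-\omega)_+D^2-\alpha(1-2\alpha)Y+\mathcal E,\end{aligned}\tag{19}$$

where

$$\mathcal E=\tau\langle m,d\rangle+\tau\langle G^+,g\rangle+\frac{\|c\|^2}\kappa+\|w^+\|\|\Delta\|+\frac\alpha2\|x-\zeta^+\|^2.$$

**Step 6: the remainder.** Define $A\ge0$ by $A^2=\|d\|^2+S^++\alpha Y/b$. Since $m=d-w^+-\Delta$,

$$\|G^+\|+\|m\|\le\sqrt3A+\|\Delta\|,\qquad\|c\|\le T(\|G^+\|+\|m\|).$$

Using $v\in\mathcal X$, $\ T^2/\kappa=b/1000$ and $\alpha\le10^{-4}$, we get

$$\|\Delta\|\le T\alpha\|v-y^+\|+T\|c\|/\kappa\le0.0005\,bA+0.001\,b\big(\sqrt3A+\|\Delta\|\big).$$

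Hence $\|\Delta\|\le0.003\,bA$. Consequently $\|m\|\le2A$, $\ \|g\|\le2A$ and $\|c\|\le2TA$.

By (11),

$$\|x-\zeta^+\|\le(1+3\tau)A+T\|v-y^+\|+T\|v-x^*\|,$$

so $\frac12\|x-\zeta^+\|^2\le2A^2+0.01(Y+V)$. Since $\alpha\le\tau\le0.01b$,

$$\begin{aligned}\mathcal E&\le(6\tau+0.007b)A^2+0.01\alpha(Y+V)\\&\le0.07b\big(\|d\|^2+S^+\big)+0.08\alpha Y+0.01\alpha V.\end{aligned}$$

**Step 7: conclusion.** Insert this bound into (19). The total coefficient of $Y$ is negative, so that term can be dropped. The term $0.07bS^+$ is absorbed by the term $-0.1bS^+$ in $\Phi^+$. Taking expectations and using (10) and (13),

$$E\Phi^+\le\Big[U+\tfrac12\|w\|^2-0.8bS+(1-0.99\alpha)V\Big]+\tfrac\alpha2(\kappa-\omega)_+D^2+2qD^2.$$

We have $U\ge0$, $\ (1-\alpha/2)(1+\alpha)\ge1$ and $\alpha\|w\|^2/4\le0.7bS$. So the bracket is at most $(1-\alpha/2)\Phi$. ∎

## Appendix B: Proofs of the Theorem and Corollaries

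### Proof of Theorem 1

*Errors within one iteration.* Suppose a $1/2$-contraction of $\mathcal X$ is iterated $J$ times from a point of $\mathcal X$, with error at most $\eta$ each time. The result is within $2^{-J}D+2\eta\le\delta+2\eta$ of the fixed point.

At any point of $\mathcal X$, the maps $p$ and $\pi$ are therefore computed to within $3\delta$, and $G$ to within $1.5\delta$. By (4) and $\bar aL(1-\lambda)\le1/2$, the error in $\nabla\varphi$ is at most $1.5\delta$. The error in $\nu$ is then at most $3\delta$.

Compare an implemented iteration with the exact iteration from the same $(y_k,v_k)$ and the same $s$. The point $x$ has error at most $2\delta$. The map iterated in step 3 then has error at most $7\delta$, so $y_{k+1}$ has error at most $15\delta$. The errors in $G(y_{k+1})$ and $m$ are at most $24\delta$ and $41\delta$. The error in $v_{k+1}$ is at most $15\alpha\delta+65T\delta/\kappa$.

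Both new points thus lie in $\mathcal X$, within $15\delta/\kappa=qD$ of their exact values.

*The recursion.* Put $z_0=y_0$ and $z_{k+1}=z_k+\theta(p(y_k)-z_k)$, using the exact map $p$ and the time $s$ drawn in iteration $k$. Let $\Phi_k=\Phi(y_k,v_k,z_k)$. Lemmas 3 and 4 give

$$E\Phi_{k+1}\le\Big(1-\frac\alpha2\Big)E\Phi_k+\frac\alpha2(\kappa-\omega)_+D^2+8qD^2.$$

Since $\Phi_0\le2D^2$,

$$E\varphi(p(y_N))\le E\Phi_N\le D^2\Big(2e^{-\alpha N/2}+(\kappa-\omega)_++\frac{16q}\alpha\Big).\tag{20}$$

*The output.* Let $u=\pi(p(y_N))$. The computed point $\tilde x$ is within $9\delta$ of $u$. Let $\tilde g$ be the gradient estimate at $\tilde x$. The output $\hat x$ minimises $\langle\tilde g,\cdot\rangle+\frac L2\|\cdot-\tilde x\|^2$ over $\mathcal X$. Comparing with $u$ and using smoothness twice,

$$f(\hat x)\le f(u)+L\|u-\tilde x\|^2+\langle\nabla f(\tilde x)-\tilde g,\hat x-u\rangle\le f(u)+81L\delta^2+\delta D/\bar a.$$

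By Lemma 2, $\frac{\bar a}2(f(\hat x)-f^*)\le\varphi(p(y_N))+\delta D$. Combine this with (20), $\ \delta D\le qD^2/\alpha$ and $2/\bar a\le4L$ to obtain (6). ∎

### Proof of Corollary 1

The first two terms in the parentheses of (6) are each at most $\epsilon_0$.

For the third, we have $\alpha\ge\gamma\ell^{-3/2}\sqrt{\epsilon_0}/32$, and $544\,\ell^{3/2}\le e^{\ell/4}$ for $\ell\ge100$. Hence

$$\frac{17e^{-\ell}}\alpha\le\frac{e^{-3\ell/4}}{\gamma\sqrt{\epsilon_0}}\le\frac{(\gamma\epsilon_0)^{3/2}}{\gamma\sqrt{\epsilon_0}}\le\epsilon_0.$$

The expected error is therefore at most $12LD^2\epsilon_0\le\epsilon$.

Finally, $J=\mathcal O(\ell)$, $\ N=\mathcal O(\gamma^{-1}\kappa^{-1/2}\ell^{5/2})$ and $\kappa^{-1}\le16\min\{LD^2/\epsilon,L/\beta\}$. The total cost $\mathcal O(NJ^2)$ is (7). ∎

### Proof of Corollary 2

Estimate each partial derivative by a forward difference with increment $\mu=2\delta/\sqrt n$. One gradient estimate then takes $n+1$ function values. Its error is at most $\sqrt nL\mu/2=L\delta\le\delta/\bar a$, so Corollary 1 applies. ∎
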